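\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bg}{\bar g}
\newcommand{\bc}{\bar c}
\newcommand{\bG}{\bar G}
\newcommand{\bH}{\bar H}
\newcommand{\hD}{\hat\Delta}
\DeclareMathOperator{\im}{im}

\title{Almost Sure Second-Order Convergence of Trust-Region SQP\\
with Corrupted Objective and Constraint Models}
\author{Claude}
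\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equality-constrained problems whose objective and constraints are
both accessed through random models. The models are accurate with a fixed
probability and are otherwise arbitrary. For exact constraints, Fang, Na,
Mahoney and Kolar proved that a trust-region sequential quadratic programming
method drives the KKT residual to zero almost surely, and the negative
curvature to zero along a subsequence. Their theorem needs accurate objective
values, a second-moment bound on the errors in those values, and a merit
parameter that is assumed to stabilize. We give a modified method that needs
none of the three. Along the entire sequence of iterates, its KKT residuals
and negative curvatures vanish almost surely, and their cubes are summable.
Second-order convergence persists when the gradient and Hessian errors are of
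order $\Delta_k^{1+\alpha}$ and $\Delta_k^{\alpha}$ in the radius $\Delta_k$,
for any $\alpha\in(0,1]$. With a constant number of oracle calls per
iteration, every failure probability below $1/2$ is tolerated, and no method
tolerates $1/2$. We also show that the original method can fail almost surely
without its moment condition, however rarely the models are corrupted.
\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\mR^d} f(x)\qquad\text{s.t.}\quad c(x)=0,
\end{equation}
where $f:\mR^d\to\mR$ and $c:\mR^d\to\mR^m$, $1\le m<d$, are smooth but can
only be estimated, for instance because they are expectations. We work with
random models: at each iteration, the estimates meet a tolerance tied to the
trust-region radius $\Delta_k$ with a fixed probability. A run may therefore
contain infinitely many inaccurate iterations. We ask whether second-order
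stationarity can be guaranteed when nothing is known about the estimates at
those iterations.

Our starting point is the trust-region sequential quadratic programming (SQP)
method TR-SQP-STORM of \citet{FNMK}. Their main result (Theorems 4.15 and
4.17) states that the KKT residual $\|\nabla\mL_k\|$ and the negative
curvature $\tau_k^+$ of the reduced Lagrangian Hessian satisfy
\begin{equation}\label{old}
\lim_{k\to\infty}\|\nabla\mL_k\|=0\qquad\text{and}\qquad
\liminf_{k\to\infty}\tau_k^+=0\qquad\text{almost surely.}
\end{equation}
It assumes standard regularity of the problem, and gradient and Hessian errors
that are $O(\Delta_k^2)$ and $O(\Delta_k)$ with high probability. It has four
further hypotheses:
\begin{itemize}\setlength\itemsep{0pt}
\item[(H1)] the constraints and their derivatives are exact;
\item[(H2)] objective values are estimated to order $\Delta_k^3$ with high
probability;
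\item[(H3)] the errors in those values obey an adaptive second-moment bound;
\item[(H4)] the merit parameter stabilizes below a deterministic constant.
\end{itemize}
They verify (H4) when the estimates satisfy deterministic bounds. Thus (H3)
and (H4) both restrict what the models may return when they fail.

We remove all four hypotheses and strengthen the conclusion. Under the same
regularity conditions and the same accuracy conditions on derivatives, a
modified method satisfies
\begin{equation}\label{new}
\sum_{k}\Big\{\|\nabla\mL_k\|^3+(\tau_k^+)^3\Big\}<\infty
\qquad\text{almost surely.}
\end{equation}
In particular, the limit inferior in \eqref{old} becomes a limit. The full
statement is Theorem \ref{thm:main}. Its main features are as follows.

\medskip\noindent\textbf{(a)} At an inaccurate iteration, all estimates may be
chosen adversarially, including the constraint values, Jacobian and Hessians.
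They need not have any moments, and the estimated Jacobian may lose rank.
Objective values are never estimated. Boundedness of the merit parameter is
part of the conclusion.

\medskip\noindent\textbf{(b)} For any $\alpha\in(0,1]$, we obtain
$\|\nabla\mL_k\|\to0$ and $\tau_k^+\to0$ from $\alpha$-H\"older Hessians,
gradient errors $O(\Delta_k^{1+\alpha})$ and Hessian errors
$O(\Delta_k^\alpha)$. For sample averages of bounded variance and exact
constraints, the batch size per iteration is $O(\Delta_k^{-2-2\alpha})$. The
second-order rule in \citet[(17)]{FNMK} uses at least order $\Delta_k^{-6}$.

\medskip\noindent\textbf{(c)} The admissible failure probability is an
absolute constant, which exceeds the one in \citet{FNMK}. A fixed number of
repeated calls raises it to any value below the optimal threshold $1/2$
(Section \ref{sec:4.3}).

\medskip
The main obstacle is a mismatch of scales. Near a stationary point, an
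inaccurate step can raise the merit function by order $\Delta_k^2$, while an
accurate step is only known to lower it by order $\Delta_k^3$. No fixed
failure probability balances these as $\Delta_k\to0$. Proposition
\ref{prop:fail} shows that the obstacle is real: without (H3), TR-SQP-STORM
can lose even the first limit in \eqref{old}.

We overcome it by showing that the damage is later undone. During a run of
accepted steps, the radius grows faster than the distance to any earlier
iterate. That iterate therefore re-enters the trust region, and an accurate,
nearly optimal step then does almost as well as returning to it. The earlier
iterates appear only in our potential function; the method does not store
them. The price is that the subproblems must be solved to near optimality,
rather than to Cauchy decrease, and that our proof needs a radius update
factor of at least $4$.

\subsection{Literature review}

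For unconstrained problems, \citet{BSV} analyzed probabilistic models with
exact function values. They obtained second-order convergence along a
subsequence, and along the whole sequence under additional model assumptions.
\citet{CMS} allowed arbitrary errors in function values with fixed
probability, and proved first-order convergence. The second-order extensions
known to us all restrict those errors further. \citet{BCMS} and \citet{BGMT}
impose conditions in expectation, while \citet{CBS} and \citet{BBD} assume
bounded or sub-exponential noise. The first-order framework of \citet{SX}
allows arbitrarily corrupted gradients, but needs two moments of the function
value errors.

With exact equality constraints, the closest work after \citet{FNMK} is
\citet{FLN}. It bounds the first time a second-order $\epsilon$-stationary
point is reached by $O(\epsilon^{-3})$ with high probability, assuming
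$1+\delta$ moments of the function value noise. It also covers irreducible
noise, which we do not. By comparison, \eqref{new} needs no moments and
implies that the total number of iterates that are not $\epsilon$-stationary
is almost surely $o(\epsilon^{-3})$. First-order results for related methods
appear in \citet{FKNDL}, \citet{WFN} and \citet{GT}.

With stochastic constraints, \citet{SZZ} and \citet{CSWX} give first-order
guarantees. \citet{FNDL} prove almost sure first-order convergence along a
subsequence when the noise has a bounded moment of order greater than one.
\citet{BK} find approximate second-order points by an augmented Lagrangian
method with inner stochastic solvers. We know of no earlier almost sure
second-order guarantee, even without constraints, in which every estimate may
be arbitrarily wrong with a fixed probability at every iteration.

Several of our ingredients are borrowed. The composite step follows
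\citet{BSS} and \citet{Omo}. The correction step and Lemma \ref{lem:model}
adapt Section 2.3 and Lemma 4.7 of \citet{FNMK}. Replacing function values by
a weight that accumulates powers of step lengths comes from
objective-function-free methods \citep{GJT}. The optimal model decrease is
used as a stationarity measure in \citet{BGMT}, and decrease thresholds of the
form $\Delta_k^q$ in \citet{RVZ}. Comparing a step with every nearby point is
familiar from cubic regularization \citep{NP}. Deriving second-order limits
from radius expansion goes back to \citet[Section 6.6]{CGT}, and treating
$\log\Delta_k$ as a random walk to \citet{BSV}. Our main new tool is the
potential function \eqref{Phi}.

\subsection{Notation}

Vector norms are Euclidean and matrix norms are spectral. We write $A^\dagger$
for the pseudoinverse of $A$ and $\sigma_{\min}(A)$ for its smallest singular
value. Let $g=\nabla f$, let $G\in\mR^{m\times d}$ be the Jacobian of $c$, and
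let $c^i$ be the $i$-th component of $c$. A subscript $k$ means evaluation at
$x_k$, and a bar marks an estimate. We fix $\alpha\in[0,1]$ and put
$q=\alpha+2$. The values $\alpha=0$ and $\alpha=1$ correspond to the first-
and second-order settings of \citet{FNMK}.

\subsection{Structure of the paper}

Section \ref{sec:2} defines the steps, and Section \ref{sec:3} states the
random models and the method. Section \ref{sec:4} proves the main theorem.
Section \ref{sec:5} gives the counterexample for TR-SQP-STORM, and Section
\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

At a point where $G$ has full row rank, define
\[
P=I-G^\dagger G,\qquad \lambda=-(G^\dagger)^Tg,\qquad
H=\nabla^2f+\sum_{i=1}^m\lambda^i\nabla^2c^i .
\]
The KKT residual vector and the negative curvature are
\begin{equation}\label{measures}
\nabla\mL=(Pg,\,c),\qquad
\tau^+=\max_{t\in\ker G,\ \|t\|\le1}(-t^THt)=\max_{\|s\|\le1}(-s^TPHPs).
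\end{equation}
These are the measures used by \citet{FNMK}. A point is second-order
stationary when both vanish. The last expression shows that $\tau^+$ is a
$1$-Lipschitz function of $PHP$.

At iteration $k$ we receive estimates $\bg_k,\bc_k,\bG_k$ and symmetric
estimates $\bar\nabla^2f_k,\bar\nabla^2c_k^i$. We define
$\bar P_k,\bar\lambda_k,\bH_k,\bar\tau_k^+$ from them by the formulas above,
whatever the rank of $\bG_k$. We also set
\[
m_k(s)=\bg_k^Ts+\tfrac12s^T\bH_ks,\qquad
Q_k(s)=\big(s^T\bar\nabla^2c_k^i\,s\big)_{i=1}^m .
\]
The trial step is $\Delta x_k=w_k+t_k$, with $w_k\in\im(\bG_k^T)$ and
$t_k\in\ker(\bG_k)$.

\subsection{Normal steps}

For $R>0$, let $w_k(R)$ be the unique minimizer of $\|\bc_k+\bG_kw\|$ over
$w\in\im(\bG_k^T)$ with $\|w\|\le R$, and let
$N_k(R)=\|\bc_k\|-\|\bc_k+\bG_kw_k(R)\|\ge0$. The normal step and its
reduction are
\begin{equation}\label{normal}
w_k=w_k(\Delta_k),\qquad N_k=N_k(\Delta_k).
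\end{equation}
Other radii occur only in the analysis.

\begin{lemma}\label{lem:normal}
Suppose that $\sigma_{\min}(\bG_k)\ge\sigma>0$ and $R\ge\Delta_k$. Then:
\begin{itemize}\setlength\itemsep{0pt}
\item[(a)] $N_k(R)\ge\sigma\|w_k(R)\|$ and
$N_k(R)\ge\min\{\sigma R,\|\bc_k\|\}$;
\item[(b)] $N_k(R)\le(R/\Delta_k)N_k$;
\item[(c)] every $w\in\im(\bG_k^T)$ with $\|w\|\le7R/8$ satisfies
\[
\|\bc_k+\bG_kw\|-\|\bc_k+\bG_kw_k(R)\|\ge\frac{\sigma}{16}\|w-w_k(R)\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $v=-\bG_k^\dagger\bc_k$, so that $\bc_k+\bG_kw=\bG_k(w-v)$. Note that
$\|\bG_ku\|\ge\sigma\|u\|$ for $u\in\im(\bG_k^T)$. If $\|v\|\le R$, then
$w_k(R)=v$ and $N_k(R)=\|\bc_k\|$, which gives (a) and (c).

Suppose that $\|v\|>R$. The candidate $Rv/\|v\|$ gives
$N_k(R)\ge R\|\bG_kv\|/\|v\|\ge\sigma R$, and (a) follows. For (c), let $w'$
be the point of norm $R$ on the segment from $w$ to $v$. By collinearity,
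\[
\|\bG_k(w-v)\|=\|\bG_k(w-w')\|+\|\bG_k(w'-v)\|
\ge\frac{\sigma R}{8}+\|\bc_k+\bG_kw_k(R)\|,
\]
and $\|w-w_k(R)\|\le2R$. Finally, by convexity of the norm, the candidate
$(\Delta_k/R)w_k(R)$ achieves a reduction of at least $(\Delta_k/R)N_k(R)$.
This proves (b).
\end{proof}

\subsection{Tangential steps}

Fix any $\kappa_t\ge0$. We choose $t_k\in\ker(\bG_k)$ with
$\|t_k\|\le\Delta_k$ such that
\begin{equation}\label{tangent}
T_k:=m_k(w_k)-m_k(w_k+t_k)\ge0,\qquad
m_k(w_k+t_k)\le\min_{\substack{t\in\ker(\bG_k)\\ \|t\|\le\Delta_k}}
m_k(w_k+t)+\kappa_t\Delta_k^q .
\end{equation}
Both \eqref{normal} and \eqref{tangent} are standard trust-region subproblems,
to which the method of \citet{MS} applies. A single step now handles both the
gradient and the negative curvature. It also controls the model outside the
trust region, as the next lemma shows.

\begin{lemma}\label{lem:tangent}
Let $\tilde g_k=\bg_k+\bH_kw_k$, $t\in\ker(\bG_k)$ and $R\ge\Delta_k$. Then
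\begin{align}
|\tilde g_k^Tt|-\tfrac12t^T\bH_kt&\le T_k+\kappa_t\Delta_k^q
&&\text{if }\|t\|\le\Delta_k,\label{sign}\\
m_k(w_k)-m_k(w_k+t)&\le(R/\Delta_k)^2(T_k+\kappa_t\Delta_k^q)
&&\text{if }\|t\|\le R.\label{double}
\end{align}
\end{lemma}

\begin{proof}
Using the candidates $t$ and $-t$ in \eqref{tangent} gives \eqref{sign}. For
\eqref{double}, apply \eqref{sign} to $at$ with $a=\Delta_k/R\le1$, and use
$a|\tilde g_k^Tt|\ge-a^2\tilde g_k^Tt$.
\end{proof}

\subsection{Second-order correction steps}

We correct for constraint curvature using the estimates already available:
\begin{equation}\label{soc}
d_k=-\tfrac12\bG_k^\dagger Q_k(\Delta x_k),\qquad
\text{reset to $d_k=0$ if }\|\Delta x_k+d_k\|>\tfrac32\Delta_k .
\end{equation}
Since $\|\Delta x_k\|\le\sqrt2\Delta_k$, for all values of the estimates we
have
\begin{equation}\label{length}
\|\Delta x_k+d_k\|\le\tfrac32\Delta_k .
\end{equation}
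This is the only property of an inaccurate step that we use.

\section{Trust-Region SQP with Corrupted Random Models}\label{sec:3}

\subsection{Random models}

Let $\F_k$ be the $\sigma$-algebra of the history through iteration $k$, so
that $x_k$ and $\Delta_k$ are $\F_{k-1}$-measurable. All selections are
assumed measurable. For a constant $\kappa>0$, let $\A_k\in\F_k$ be the event
that
\begin{equation}\label{acc}
\begin{gathered}
\|\bg_k-g_k\|\le\kappa\Delta_k^{\alpha+1},\qquad
\|\bar\nabla^2f_k-\nabla^2f_k\|\le\kappa\Delta_k^{\alpha},\\
\|\bc_k-c_k\|\le\kappa\Delta_k^{\alpha+2},\qquad
\|\bG_k-G_k\|\le\kappa\Delta_k^{\alpha+1},\qquad
\max_i\|\bar\nabla^2c_k^i-\nabla^2c_k^i\|\le\kappa\Delta_k^{\alpha}.
\end{gathered}
\end{equation}
Our only requirement on the estimates is
\begin{equation}\label{prob-acc}
\mathbb P(\A_k\mid\F_{k-1})\ge1-p\qquad\text{for all }k\ge0 .
\end{equation}
The constant $\kappa$ is arbitrary, and the method does not need to know it.
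With exact constraints, the second line of \eqref{acc} is vacuous, and for
$\alpha=1$ the first line is conditions (13)--(14) of \citet{FNMK}. For
$\alpha=0$, the Hessian estimates may simply be zero.

\subsection{Algorithm design}

The method keeps a merit parameter $\mu_k\ge1$ and measures predicted progress
by $D_k=T_k+\mu_kN_k$. Iteration $k$ is \emph{successful} if
\begin{equation}\label{test}
\min\{D_k,\mu_k\}\ge\mu_k^2\Delta_k^q,
\end{equation}
and \emph{unsuccessful} otherwise. Algorithm \ref{alg} gives the updates.

\begin{algorithm}[ht]
\caption{Trust-region SQP with corrupted random models}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\mR^d$, $\Delta_0>0$, $\mu_0\ge1$,
$\gamma\ge4$, $\kappa_t\ge0$, $\alpha\in[0,1]$; set $q=\alpha+2$.
\For{$k=0,1,\dots$}
\State Obtain the estimates at $x_k$.
\State Compute $w_k$, $t_k$ and $d_k$ from \eqref{normal}, \eqref{tangent} and
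\eqref{soc}.
\If{\eqref{test} holds}
\State Set $x_{k+1}=x_k+\Delta x_k+d_k$ and $\Delta_{k+1}=\gamma\Delta_k$.
\Else
\State Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\gamma$.
\EndIf
\State Set $\mu_{k+1}=\mu_k+\Delta_k^q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:design}
The update of $\mu_k$ involves only the radius, so an outlier cannot inflate
it. The accurate models predict the merit function to within
$O(\mu_k\Delta_k^q)$, and the factor $\mu_k^2$ in \eqref{test} dominates this
error once $\mu_k$ is large. The minimum in \eqref{test} ensures that a
successful iteration has $\Delta_k\le\mu_k^{-1/q}\le1$. In particular,
$\Delta_k\le\max\{\Delta_0,\gamma\}$ for all $k$.
\end{remark}

\section{Convergence Analysis}\label{sec:4}

We make one assumption on the problem and one on the models.

\begin{assumption}\label{ass:1}
The functions $f$ and $c$ are twice continuously differentiable on an open
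convex set $\Omega$. The Hessians $\nabla^2f$ and $\nabla^2c^i$ are bounded on
$\Omega$ and, if $\alpha>0$, are $\alpha$-H\"older continuous there. On a
Borel set $\X\subseteq\Omega$, the functions $c$, $g$ and $G$ are bounded,
$f\ge f_{\inf}>-\infty$, and $\sigma_{\min}(G)\ge2\sigma>0$.
\end{assumption}

\begin{assumption}\label{ass:2}
Condition \eqref{prob-acc} holds with $p\le1/(20\gamma^6)$.
\end{assumption}

Corrupted steps can leave a prescribed region, so we state our results on the
event
\[
\E=\{x_k\in\X\text{ for all sufficiently large }k\}.
\]
Assumption 4.1 of \citet{FNMK} imposes the bounds above at every iterate, with
Lipschitz Hessians. It is therefore a special case, for every
$\alpha\in[0,1]$, in which $\mathbb P(\E)=1$.

Assumption \ref{ass:1} is in force in all lemmas about Algorithm \ref{alg}
below. The letter $C$ and the notation $O(\cdot)$ stand for deterministic
constants. They depend only on $m$, $\kappa$, the constants in Assumption
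\ref{ass:1} and the inputs of the method. They do not depend on $k$, on
$\mu_k$, or on the threshold $\hD$ introduced next.

\subsection{Fundamental lemmas}

Fix $\hD\in(0,1]$ with $\kappa\hD\le\sigma$. We take it small enough to
satisfy finitely many inequalities of the form $C\hD\le1$, indicated in the
proofs. Call iteration $k$ \emph{regular} if $x_k\in\X$, $\Delta_k\le\hD$ and
$\A_k$ holds. We first collect the elementary properties of such iterations.

\begin{lemma}\label{lem:basic}
At a regular iteration, $\sigma_{\min}(\bG_k)\ge\sigma$. All estimates, as
well as $\bar\lambda_k$ and $\bH_k$, are $O(1)$, and
\[
\|\bar P_k-P_k\|=O(\Delta_k^{\alpha+1}),\qquad
\|\bH_k-H_k\|=O(\Delta_k^\alpha).
\]
The correction $d_k$ is not reset and is $O(\Delta_k^2)$. If the iteration is
unsuccessful, then $D_k<\mu_k^2\Delta_k^q$.
\end{lemma}

\begin{proof}
We have $\|\bG_k-G_k\|\le\kappa\hD\le\sigma$, which gives the singular value
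bound. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ shows that
$G\mapsto G^\dagger=G^T(GG^T)^{-1}$ is Lipschitz on bounded subsets of
$\{\sigma_{\min}(G)\ge\sigma\}$. With \eqref{acc}, this gives
$\|\bar P_k-P_k\|+\|\bar\lambda_k-\lambda_k\|=O(\Delta_k^{\alpha+1})$, and the
bounds on $\bH_k$ follow.

The first formula in \eqref{soc} gives a vector of norm at most $C\Delta_k^2$.
This is at most $(3/2-\sqrt2)\Delta_k$ for small $\hD$, so there is no reset.
Finally, $T_k$ and $N_k$ are $O(\Delta_k)$. Hence
$D_k\le C\mu_k\Delta_k\le\mu_k$ for small $\hD$, and the minimum in
\eqref{test} equals $D_k$.
\end{proof}

Define the merit function and its model increment by
\[
\mL_\mu(x)=f(x)+\mu\|c(x)\|,\qquad
M_k(s)=m_k(s)+\mu_k\big(\|\bc_k+\bG_ks\|-\|\bc_k\|\big).
\]
After a quadratic change of variables, $M_k$ describes the merit function at
every nearby point.

\begin{lemma}\label{lem:model}
Let iteration $k$ be regular and let $\Delta_k\le R\le\hD$. For
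$y=x_k+e\in\Omega$ with $\|e\|\le2R$, put
$s(y)=e+\frac12\bG_k^\dagger Q_k(e)$. Then $\|s(y)-e\|\le CR^2$ and
\begin{equation}\label{model1}
|\mL_{\mu_k}(y)-\mL_{\mu_k}(x_k)-M_k(s(y))|\le C\mu_kR^q .
\end{equation}
If the iteration is successful and $x_{k+1}\in\Omega$, then
\begin{equation}\label{model2}
|\mL_{\mu_k}(x_{k+1})-\mL_{\mu_k}(x_k)-M_k(\Delta x_k)|\le C\mu_k\Delta_k^q .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s(y)$. The bound on $\|s-e\|$ follows from Lemma \ref{lem:basic}.
Taylor's theorem, \eqref{acc} and $\bG_k\bG_k^\dagger=I$ give
\begin{align*}
f(y)-f_k&=\bg_k^Te+\tfrac12e^T\bar\nabla^2f_k\,e+O(R^q),\\
c(y)&=\bc_k+\bG_ke+\tfrac12Q_k(e)+O(R^q)=\bc_k+\bG_ks+O(R^q).
\end{align*}
By the definitions of $\bar\lambda_k$ and $\bH_k$,
\[
\bg_k^Ts=\bg_k^Te-\tfrac12\bar\lambda_k^TQ_k(e),\qquad
s^T\bH_ks=e^T\bar\nabla^2f_k\,e+\bar\lambda_k^TQ_k(e)+O(R^3).
\]
The multiplier terms cancel in $m_k(s)$. Since $R^3\le R^q$, we get
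$f(y)-f_k=m_k(s)+O(R^q)$. Together with $\|\bc_k-c_k\|=O(R^q)$ and
$\mu_k\ge1$, this proves \eqref{model1}.

Now take $y=x_{k+1}$ and $R=\Delta_k$. By \eqref{soc},
\[
s(x_{k+1})-\Delta x_k
=\tfrac12\bG_k^\dagger\{Q_k(\Delta x_k+d_k)-Q_k(\Delta x_k)\}=O(\Delta_k^3).
\]
Since $M_k$ is $O(\mu_k)$-Lipschitz on bounded sets, \eqref{model2} follows.
\end{proof}

We next normalize the merit function as
\[
\phi_k(x)=\frac{f(x)-f_{\inf}}{\mu_k^2}+\frac{\|c(x)\|}{\mu_k}.
\]
Because $\mu_k$ increases, $0\le\phi_{k+1}\le\phi_k$ on $\X$. We also write
$\rho_k(y)=\frac43\|y-x_k\|$. The following lemma compares the outcome of a
regular iteration with an arbitrary point $y$.

\begin{lemma}\label{lem:compare}
There is a constant $\hat\mu\ge(\gamma/\hD)^q$ with the following property.
Suppose that iteration $k$ is regular, $\mu_k\ge\hat\mu$, and
$x_{k+1},y\in\X$. Let $R=\max\{\Delta_k,\rho_k(y)\}$.
\begin{itemize}\setlength\itemsep{0pt}
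\item[(a)] If the iteration is successful, then
$\phi_k(x_{k+1})\le\phi_k(x_k)-\frac34\Delta_k^q$.
\item[(b)] If it is successful and $\rho_k(y)\le\Delta_k$, then
$\phi_k(x_{k+1})\le\phi_k(y)+\frac14\Delta_k^q$.
\item[(c)] If it is unsuccessful, then $\phi_k(x_k)\le\phi_k(y)+\frac54R^q$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}, there is a constant $\ell$ such that $m_k$ is
$\ell$-Lipschitz on the ball of radius $2$ at every regular iteration. We
require $\hat\mu\ge16\ell/\sigma$.

\smallskip\noindent\textbf{Part (a).} We have $M_k(\Delta x_k)=m_k(w_k)-D_k$.
By Lemma \ref{lem:normal}(a) and $T_k\ge0$,
\[
m_k(w_k)\le\ell\|w_k\|\le\ell N_k/\sigma\le\ell D_k/(\sigma\mu_k).
\]
Thus \eqref{test} and \eqref{model2} give
\begin{equation}\label{ca}
\mL_{\mu_k}(x_{k+1})-\mL_{\mu_k}(x_k)\le-(\mu_k^2-C\mu_k)\Delta_k^q .
\end{equation}

\noindent\textbf{A bound for parts (b) and (c).} Suppose that $R\le\hD$. Then
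$\|s(y)\|\le3R/4+CR^2\le7R/8$ for small $\hD$. Write $s(y)=w+t$ with
$w\in\im(\bG_k^T)$ and $t\in\ker(\bG_k)$. Both components have norm at most
$7R/8$. By Lemma \ref{lem:normal}(c),
\begin{align}
M_k(s(y))&\ge m_k(w_k(R)+t)-\mu_kN_k(R)
+\Big(\frac{\sigma\mu_k}{16}-\ell\Big)\|w-w_k(R)\|\notag\\
&\ge m_k(w_k(R)+t)-\mu_kN_k(R).\label{lower}
\end{align}

\noindent\textbf{Part (b).} Here $R=\Delta_k\le\hD$. By \eqref{lower} and
\eqref{tangent}, $M_k(s(y))\ge M_k(\Delta x_k)-\kappa_t\Delta_k^q$. Lemma
\ref{lem:model} then gives
\begin{equation}\label{cb}
\mL_{\mu_k}(x_{k+1})-\mL_{\mu_k}(y)\le C\mu_k\Delta_k^q .
\end{equation}

\noindent\textbf{Part (c).} First suppose that $R\le\hD$. By Lemma
\ref{lem:normal}(a)--(b),
\[
|m_k(w_k)|+|m_k(w_k(R)+t)-m_k(w_k+t)|
\le\ell\big(2\|w_k\|+\|w_k(R)\|\big)
\le\frac{3\ell}{\sigma}\frac{R}{\Delta_k}N_k .
\]
Combining this with \eqref{lower}, \eqref{double} and Lemma
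\ref{lem:normal}(b), we obtain
\[
-M_k(s(y))\le\Big(\frac{R}{\Delta_k}\Big)^2
\Big(D_k+\frac{3\ell}{\sigma}N_k+\kappa_t\Delta_k^q\Big).
\]
Lemma \ref{lem:basic} gives $D_k<\mu_k^2\Delta_k^q$, and hence
$N_k<\mu_k\Delta_k^q$. Also $(R/\Delta_k)^2\Delta_k^q\le R^q$, because
$q\ge2$. Therefore, by \eqref{model1},
\begin{equation}\label{cc}
\mL_{\mu_k}(x_k)-\mL_{\mu_k}(y)\le(\mu_k^2+C\mu_k)R^q .
\end{equation}
If instead $R>\hD$, Taylor's theorem and $\|y-x_k\|\le R$ give
\begin{equation}\label{cd}
\mL_{\mu_k}(x_k)-\mL_{\mu_k}(y)\le C\mu_k(R+R^2)\le2C\hD^{-2}\mu_kR^q .
\end{equation}
Dividing \eqref{ca} and \eqref{cb}--\eqref{cd} by $\mu_k^2$ and taking
$\hat\mu$ large proves the lemma.
\end{proof}

We now build the potential function. The cost of getting back to a point $y$
will be measured by
\[
W_k(y)=\max\big\{\Delta_k,\ 2\gamma\,(4\rho_k(y)-3\Delta_k)\big\}.
\]
When $y$ is far away, this quantity decreases at every successful iteration,
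even if the step moves away from $y$.

\begin{lemma}\label{lem:W}
For every $y$ and all values of the estimates, the following hold.
\begin{itemize}\setlength\itemsep{0pt}
\item[(a)] $W_k(y)\ge\max\{\Delta_k,\rho_k(y)\}$.
\item[(b)] $W_{k+1}(y)\le W_k(y)+6(\gamma-1)\Delta_k$.
\item[(c)] If iteration $k$ is successful, then
$W_{k+1}(x_k)=\gamma\Delta_k$. If in addition $\rho_k(y)>\Delta_k$, then
$W_{k+1}(y)\le W_k(y)-\gamma\Delta_k$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\rho_k(y)>\Delta_k$, then $W_k(y)>2\gamma\rho_k(y)>2\gamma\Delta_k$. This
implies (a). At an unsuccessful iteration, $\rho_k(y)$ is unchanged, and the
second term in the maximum grows by
$6\gamma(1-1/\gamma)\Delta_k=6(\gamma-1)\Delta_k$. So (b) holds in that case.

At a successful iteration, \eqref{length} gives
$\rho_{k+1}(y)\le\rho_k(y)+2\Delta_k$. Since $\gamma\ge4$, we get
$4\rho_{k+1}(y)-3\Delta_{k+1}\le4\rho_k(y)-4\Delta_k$. Therefore
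\[
W_{k+1}(y)\le\max\{\gamma\Delta_k,\ W_k(y)-2\gamma\Delta_k\}.
\]
This gives (b) and, using $W_k(x_k)=\Delta_k$ and the first line of the proof,
also (c).
\end{proof}

Fix an integer $n\ge0$. For $k\ge n$, let $I_k$ be the indicator of the
$\F_{k-1}$-measurable event
\[
\{\mu_n\ge\hat\mu,\quad\Delta_n\le\hD,\quad x_n,\dots,x_k\in\X\}.
\]
Put $\beta=1/(2\gamma^3)$. Define $\Phi_k=0$ if $I_k=0$, and otherwise
\begin{equation}\label{Phi}
\Phi_k=\min\Big\{\phi_k(x_k)+\beta\Delta_k^q,\ \
\min_{n\le j\le k}\big[\phi_k(x_j)+2W_k(x_j)^q\big]\Big\}\ \ge0 .
\end{equation}
The first term has the usual form for random-model methods. The second lets us
keep the merit value of an earlier iterate after a harmful step, at a cost of
order $\Delta_k^q$ rather than $\Delta_k^2$.

\begin{lemma}\label{lem:drift}
Under Assumption \ref{ass:2}, for all $k\ge n$,
\[
\mE[\Phi_{k+1}\mid\F_{k-1}]\le\Phi_k-\tfrac{\beta}{2}I_k\Delta_k^q .
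\]
\end{lemma}

\begin{proof}
If $I_k=0$, both sides vanish, so assume that $I_k=1$. A successful iteration
$j\ge n$ has $\Delta_j\le\hat\mu^{-1/q}\le\hD/\gamma$. By induction,
$\Delta_k\le\hD$, and so iteration $k$ is regular on $\A_k$.

We distinguish two $\F_{k-1}$-measurable cases. The right-hand sides of
\eqref{case1} and \eqref{case2} below are nonnegative, so these bounds are
trivial when $I_{k+1}=0$. In proving them we may thus assume that
$x_{k+1}\in\X$. We use $\phi_{k+1}\le\phi_k$ and $\beta\gamma^q\le1/2$
throughout.

\smallskip\noindent\textbf{Case 1: $\Phi_k=\phi_k(x_k)+\beta\Delta_k^q$.} We
claim that
\begin{equation}\label{case1}
\Phi_{k+1}\le\Phi_k-\tfrac{15}{16}\beta\Delta_k^q\ \text{ on }\A_k,\qquad
\Phi_{k+1}\le\Phi_k+2\gamma^3\Delta_k^q\ \text{ always.}
\end{equation}
At an unsuccessful iteration,
$\Phi_{k+1}\le\phi_k(x_k)+\beta\gamma^{-q}\Delta_k^q$. This gives both bounds,
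since $\gamma^{-q}\le1/16$. At a successful iteration, take $j=k$ in the
definition of $\Phi_{k+1}$. Lemma \ref{lem:W}(c) gives
$\Phi_{k+1}\le\phi_k(x_k)+2\gamma^q\Delta_k^q$. On $\A_k$, Lemma
\ref{lem:compare}(a) also gives
\[
\Phi_{k+1}\le\phi_k(x_k)-\tfrac34\Delta_k^q+\beta\gamma^q\Delta_k^q
\le\Phi_k-\beta\Delta_k^q .
\]
This proves \eqref{case1}. Since $2\gamma^3p\le\beta/5$, the conditional
expectation of $\Phi_{k+1}-\Phi_k$ is at most
\[
\big\{-\tfrac{15}{16}(1-p)+\tfrac15\big\}\beta\Delta_k^q
\le-\tfrac\beta2\Delta_k^q .
\]

\noindent\textbf{Case 2: $\Phi_k<\phi_k(x_k)+\beta\Delta_k^q$.} Then
$\Phi_k=\phi_k(y)+2W^q$, where $y=x_j$ for the smallest minimizing index $j$
and $W=W_k(y)\ge\Delta_k$. We claim that
\begin{equation}\label{case2}
\Phi_{k+1}\le\Phi_k-\tfrac12W^{q-1}\Delta_k\ \text{ on }\A_k,\qquad
\Phi_{k+1}\le\Phi_k+432\gamma^3W^{q-1}\Delta_k\ \text{ always.}
\end{equation}
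By convexity, $(1+au)^q-1\le u(1+a)^q$ for $a\ge0$ and $u\in[0,1]$. Take
$a=6(\gamma-1)$ and $u=\Delta_k/W$. Then Lemma \ref{lem:W}(b) gives
\[
\Phi_{k+1}-\Phi_k\le2\{W_{k+1}(y)^q-W^q\}\le2(6\gamma)^3W^{q-1}\Delta_k,
\]
which is the second bound. On $\A_k$ there are three possibilities.

\smallskip\noindent$\bullet$ \textbf{Case 2a: unsuccessful iteration.} Lemmas
\ref{lem:compare}(c) and \ref{lem:W}(a) give
\[
\Phi_{k+1}\le\phi_k(x_k)+\beta\Delta_k^q
\le\phi_k(y)+(\tfrac54+\beta)W^q\le\Phi_k-\tfrac12W^q .
\]
$\bullet$ \textbf{Case 2b: successful iteration with
$\rho_k(y)\le\Delta_k$.} Lemma \ref{lem:compare}(b) gives
\[
\Phi_{k+1}\le\phi_k(x_{k+1})+\beta\gamma^q\Delta_k^q
\le\phi_k(y)+\tfrac34\Delta_k^q\le\Phi_k-\tfrac12W^q .
\]
$\bullet$ \textbf{Case 2c: successful iteration with $\rho_k(y)>\Delta_k$.}
Lemma \ref{lem:W}(c) gives
\[
\Phi_{k+1}\le\phi_k(y)+2(W-\gamma\Delta_k)^q
\le\Phi_k-2\gamma W^{q-1}\Delta_k .
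\]
This proves \eqref{case2}. Since $432\gamma^3p\le432/(20\cdot64)<0.34$, the
conditional expectation of $\Phi_{k+1}-\Phi_k$ is at most
\[
\big\{-\tfrac12(1-p)+0.34\big\}W^{q-1}\Delta_k
\le-\tfrac18\Delta_k^q\le-\tfrac\beta2\Delta_k^q .\qedhere
\]
\end{proof}

We will twice use the following form of Theorem 1 of \citet{RS}. Suppose that
$V_k,a_k,b_k$ are finite, nonnegative and $\F_{k-1}$-measurable, and that
$\mE[V_{k+1}\mid\F_{k-1}]\le V_k-a_k+b_k$. Then $\sum_ka_k<\infty$ almost
surely on $\{\sum_kb_k<\infty\}$.

\begin{corollary}\label{cor:radius}
Under Assumptions \ref{ass:1} and \ref{ass:2}, almost surely on $\E$ we have
$\sum_k\Delta_k^q<\infty$, and hence $\sup_k\mu_k<\infty$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:drift} and the Robbins--Siegmund theorem, almost surely
$\sum_{k\ge n}I_k\Delta_k^q<\infty$ for every choice of $n$. Take such an
outcome in $\E$, and suppose that $\sum_k\Delta_k^q=\infty$. For all large $k$
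we have $\mu_k\ge\hat\mu$ and $x_k\in\X$. From then on, every iteration with
$\Delta_k>\hD$ is unsuccessful, so some later index $n$ has $\Delta_n\le\hD$.
For this $n$, $I_k=1$ for all $k\ge n$, which is a contradiction.
\end{proof}

\subsection{Global almost sure convergence}

The limit of $\mu_k$ may be smaller than $\hat\mu$, so we make no further use
of the merit function. Instead, we read stationarity from the radii.

\begin{lemma}\label{lem:unsucc}
For each $U\ge1$ there is a constant $K_U$ with the following property. If
$x_k\in\X$, $\mu_k\le U$, $\A_k$ holds and iteration $k$ is unsuccessful, then
\[
\|\nabla\mL_k\|\le K_U\Delta_k\qquad\text{and}\qquad
\tau_k^+\le K_U\Delta_k^\alpha .
\]
\end{lemma}

\begin{proof}
Both measures are bounded on $\X$, so it suffices to treat
$\Delta_k\le\min\{\hD,\sigma/U\}$. The iteration is then regular. Lemma
\ref{lem:basic} gives $T_k<U^2\Delta_k^q$ and
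$N_k<U\Delta_k^q\le\sigma\Delta_k$. By Lemma \ref{lem:normal}(a),
$\|\bc_k\|\le N_k<U\Delta_k^q$. Since \eqref{sign} holds for all
$t\in\ker(\bG_k)$ with $\|t\|\le\Delta_k$,
\[
\bar\tau_k^+\le2(U^2+\kappa_t)\Delta_k^\alpha,\qquad
\|\bar P_k\tilde g_k\|\le(U^2+\kappa_t)\Delta_k^{\alpha+1}
+\tfrac12\|\bH_k\|\Delta_k .
\]
Finally, \eqref{acc}, Lemma \ref{lem:basic} and $\|w_k\|\le\Delta_k$ give
\[
\|\bc_k-c_k\|+\|\bar P_k\tilde g_k-P_kg_k\|=O(\Delta_k),\qquad
|\bar\tau_k^+-\tau_k^+|\le\|\bar P_k\bH_k\bar P_k-P_kH_kP_k\|
=O(\Delta_k^\alpha).\qedhere
\]
\end{proof}

Thus the radius tends to grow whenever it is small relative to either measure.
The next lemma turns this into summability.

\begin{lemma}\label{lem:transfer}
Suppose that \eqref{prob-acc} holds with $p<1/2$. Let $r>0$ and $\Gamma>1$,
and let $\chi_k\ge0$ and $\delta_k>0$ be finite and $\F_{k-1}$-measurable. Let
$\E'$ be the event that $\sum_k\delta_k^r<\infty$ and that, for some finite
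$K$ and all large $k$,
\begin{equation}\label{walk}
\chi_{k+1}\le\chi_k+K\delta_k,\qquad
\delta_{k+1}\ge
\begin{cases}
\Gamma\delta_k&\text{if $\A_k$ holds and }\chi_k>K\delta_k,\\
\delta_k/\Gamma&\text{otherwise.}
\end{cases}
\end{equation}
Then $\sum_k\chi_k^r<\infty$ almost surely on $\E'$.
\end{lemma}

\begin{proof}
Fix positive integers $K$ and $n$. For $k\ge n$, let $J_k$ be the indicator
that \eqref{walk} holds at iterations $n,\dots,k-1$. Set
$u_k=\chi_k/\delta_k$ and $V_k=J_k\chi_k^r\log(1+u_k)$. For $a>0$, define
\[
\psi_a(u)=(1+K/u)^r\log\{1+a(u+K)\}-\log(1+u).
\]
This function increases with $a$ and tends to $\log a$ as $u\to\infty$. Put
$\theta=(\frac12-p)\log\Gamma>0$. There is then $u_*>K$ such that
\[
(1-p)\psi_{1/\Gamma}(u)+p\,\psi_\Gamma(u)\le-\theta\qquad\text{for }u\ge u_* .
\]
Suppose that $J_k=1$ and $u_k\ge u_*$. By \eqref{walk}, we have
$V_{k+1}\le V_k+\chi_k^r\psi_\Gamma(u_k)$ always, and
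$V_{k+1}\le V_k+\chi_k^r\psi_{1/\Gamma}(u_k)$ on $\A_k$. Both right-hand sides
are nonnegative, so the bounds also cover $J_{k+1}=0$. Hence
$\mE[V_{k+1}\mid\F_{k-1}]\le V_k-\theta\chi_k^r$.

If $J_k=1$ and $u_k<u_*$, then $V_{k+1}+\theta\chi_k^r\le C_*\delta_k^r$,
where $C_*=(u_*+K)^r\log\{1+\Gamma(u_*+K)\}+\theta u_*^r$. In all cases,
\[
\mE[V_{k+1}\mid\F_{k-1}]\le V_k-\theta J_k\chi_k^r+C_*\delta_k^r .
\]
By the Robbins--Siegmund theorem, $\sum_{k\ge n}J_k\chi_k^r<\infty$ almost
surely on $\{\sum_k\delta_k^r<\infty\}$. There are countably many pairs
$(K,n)$, and on $\E'$ one of them has $J_k=1$ for all $k\ge n$.
\end{proof}

We can now prove the main result. In its sums, the finitely many indices with
$x_k\notin\X$ are omitted.

\begin{theorem}[Global first- and second-order convergence]\label{thm:main}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Almost surely on $\E$, the
merit parameter of Algorithm \ref{alg} has a finite limit, and
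\[
\sum_k\|\nabla\mL_k\|^{2+\alpha}<\infty .
\]
If $\alpha>0$, then almost surely on $\E$ we also have
\[
\sum_k(\tau_k^+)^{(2+\alpha)/\alpha}<\infty,\qquad\text{and hence}\qquad
\lim_{k\to\infty}\max\{\|\nabla\mL_k\|,\tau_k^+\}=0 .
\]
\end{theorem}

\begin{proof}
By Corollary \ref{cor:radius}, almost surely on $\E$ we have
$\sum_k\Delta_k^q<\infty$ and $U:=\lim_k\mu_k<\infty$.

Suppose that $x_k,x_{k+1}\in\X$. By \eqref{length}, Assumption \ref{ass:1} and
the boundedness of the radii, the values of $c$, $g$ and $G$ at these points
differ by $O(\Delta_k)$. The same holds for $P$ and $\lambda$, by the
Lipschitz property of $G\mapsto G^\dagger$. The values of $PHP$ therefore
differ by $O(\Delta_k^\alpha)$. By \eqref{measures},
\begin{equation}\label{slow}
\|\nabla\mL_{k+1}\|\le\|\nabla\mL_k\|+C\Delta_k,\qquad
\tau_{k+1}^+\le\tau_k^++C\Delta_k^\alpha .
\end{equation}
Apply Lemma \ref{lem:transfer} with
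\[
(\chi_k,\delta_k,r,\Gamma)=(\|\nabla\mL_k\|,\Delta_k,q,\gamma)
\]
and, if $\alpha>0$, with
\[
(\chi_k,\delta_k,r,\Gamma)=(\tau_k^+,\Delta_k^\alpha,q/\alpha,\gamma^\alpha),
\]
setting $\chi_k=0$ when $x_k\notin\X$. In both cases $\delta_k^r=\Delta_k^q$.
Almost surely on $\E$, condition \eqref{walk} holds for large $k$ with
$K=\max\{C,K_U\}$, by \eqref{slow} and Lemma \ref{lem:unsucc}. This gives both
sums.
\end{proof}

For $\alpha=1$, the theorem gives \eqref{new}. Dominated convergence then
shows that, almost surely on $\E$,
\[
\#\big\{k:\max\{\|\nabla\mL_k\|,\tau_k^+\}>\epsilon\big\}=o(\epsilon^{-3})
\qquad\text{as }\epsilon\to0 .
\]
Since Assumption \ref{ass:2} involves no problem constants, we also obtain a
statement with only local smoothness assumptions.

\begin{corollary}\label{cor:local}
Let $\alpha>0$, let $f$ and $c$ have locally $\alpha$-H\"older Hessians on
$\mR^d$, and let Assumption \ref{ass:2} hold. Almost surely, at least one of
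the following occurs: the iterates are unbounded; $G$ is rank deficient at one
of their limit points; or all their limit points are second-order stationary.
\end{corollary}

\begin{proof}
For each integer $j\ge1$, apply Theorem \ref{thm:main} with
$\Omega_j=\{x:\|x\|<j+1\}$ and
$\X_j=\{x:\|x\|\le j,\ \sigma_{\min}(G(x))\ge1/j\}$. If the first two
alternatives fail, the iterates eventually lie in some $\X_j$. That set is
compact, and $\nabla\mL$ and $\tau^+$ are continuous on it.
\end{proof}

\subsection{Admissible failure probabilities}\label{sec:4.3}

For $\gamma=4$, Assumption \ref{ass:2} reads $p\le1/81920$. This number is
small, but it covers every case allowed by \citet[Lemma 4.13]{FNMK}. In their
notation, they require
\[
p_h+p_g+2p_f\le\frac{(1-\nu)^2}{16\nu^2}\Big(1-\frac1\gamma\Big)^2,
\qquad\text{where}\quad\frac{\nu}{1-\nu}\ge\frac{4\gamma^3}{\Upsilon_3}
\quad\text{and}\quad\Upsilon_3\le\frac38 .
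\]
For every $\gamma>1$ we have $\gamma^{-3}(1-1/\gamma)\le27/256$. Their
condition therefore implies
\[
p_h+p_g\le\frac1{16}\Big(\frac3{32}\cdot\frac{27}{256}\Big)^2
<6.2\times10^{-6}<\frac1{81920}.
\]
Much larger failure probabilities can be handled by the classical majority
selection rule \citep{NY,HS}. The number of repetitions depends neither on $k$
nor on the problem.

\begin{corollary}\label{cor:half}
Suppose that each of the five estimates in \eqref{acc} can be requested
repeatedly. Suppose also that each response satisfies its inequality with
probability at least $1-p_0$, conditionally on all earlier responses.
\begin{itemize}\setlength\itemsep{0pt}
\item[(a)] If $p_0<1/2$, then Assumption \ref{ass:2} can be met with
$n_0=\lceil2\log(100\gamma^6)/(1-2p_0)^2\rceil$ requests for each estimate per
iteration. Theorem \ref{thm:main} then applies.
\item[(b)] If $p_0=1/2$, no method guarantees $\|\nabla\mL_k\|\to0$ almost
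surely, even with exact linear constraints.
\end{itemize}
\end{corollary}

\begin{proof}
(a) For each response, consider the smallest closed ball centered at it that
contains more than half of the $n_0$ responses. Select a response whose ball
has the least radius. Suppose that more than half of the responses are within
the tolerance $\varepsilon$ of the truth. Then the selected ball has radius at
most $2\varepsilon$ and contains one of them, so its center has error at most
$3\varepsilon$. By the Azuma--Hoeffding inequality, this majority fails with
conditional probability at most
$\exp\{-n_0(1-2p_0)^2/2\}\le1/(100\gamma^6)$. A union bound over the five
estimates gives Assumption \ref{ass:2}, with $3\kappa$ in place of $\kappa$.

(b) Let $x=(u,v)$, $c(x)=v$ and $f_\pm(x)=\sqrt{1+(u\mp1)^2}$. At each request,
toss a fair coin and return the exact data of $f_+$ or of $f_-$. This oracle
is admissible for both problems, so the iterates have the same law under both.
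However, $\|\nabla\mL_k\|\to0$ forces $x_k\to(1,0)$ for $f_+$ and
$x_k\to(-1,0)$ for $f_-$.
\end{proof}

\section{A Counterexample for TR-SQP-STORM}\label{sec:5}

Theorem \ref{thm:main} concerns a modified method. We now show that the moment
condition (H3) cannot simply be deleted from the theorem for the original one.

\begin{proposition}\label{prop:fail}
Consider Algorithm 1 of \citet{FNMK} with $\alpha=1$, exact Cauchy points and
exact eigenvectors. Take any admissible parameters with $\kappa_h\ge\eta$ and
$\Delta_{\max}\le1/(36\gamma^2)$, where $\gamma>1$. Apply it from $x_0=0$ to
\[
\min_{x=(u,y,z,v)\in\mR^4}\ \tfrac12(y^2+3z^2)\qquad\text{s.t.}\quad v=0 .
\]
For every $p\in(0,1/2)$, there are estimates with uniformly bounded errors
that satisfy their conditions (13)--(15) with $p_h=p_g=p_f=p$, for which their
Assumptions 4.1 and 4.2 hold and
\[
\limsup_{k\to\infty}\|\nabla\mL_k\|>0\qquad\text{almost surely.}
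\]
\end{proposition}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

In this example, a corrupted step raises $f$ to order $\Delta_k^2$. Cauchy
steps need order $\log(1/\Delta_k)$ iterations to remove the increase, and
each of them enlarges the radius. The radius therefore cannot tend to zero.
Under Algorithm \ref{alg}, the corresponding repair takes a single regular
iteration, by Lemma \ref{lem:compare}.

\section{Conclusion}\label{sec:6}

We have shown that accuracy with a fixed probability is enough for almost sure
second-order convergence of a trust-region SQP method. The guarantee covers
the whole sequence of iterates and allows random constraint models. It needs
no objective values, no moment bounds and no assumption on the merit
parameter. Our results are asymptotic, and we have not tested the method
numerically. We leave open whether Theorem \ref{thm:main} holds for every
$\gamma>1$, and how far the accuracy of the subproblem solutions can be
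relaxed.

\appendix
\section{Proof of Proposition \ref{prop:fail}}\label{app}

In this appendix, ``successful'' and all algorithmic symbols refer to
TR-SQP-STORM. We first recall how that method acts on the example. The
constraint is linear and the iterates are feasible, so the normal and
correction steps vanish, and the tangential radius is $\Delta_k$. All our
estimates will have $\bg_k\in\ker(G_k)$ and $\bar\tau_k^+=\eta\Delta_k$, so
the preliminary test in Line 6 of the method never rejects. The method takes
the Cauchy point if
\begin{equation}\label{choice}
\|\bg_k\|\min\{\Delta_k,\|\bg_k\|/\|\bH_k\|\}\ge\eta\Delta_k^3,
\end{equation}
and an eigen step of length $\Delta_k$ otherwise. Either step achieves the
required predicted reduction, so the merit parameter never changes. The step
is accepted if the ratio of estimated to predicted reduction is at least
$\eta\in(0,1)$. The radius then becomes $\min\{\gamma\Delta_k,\Delta_{\max}\}$;
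after a rejection it becomes $\Delta_k/\gamma$.

Let $S=\{x:u=v=0,\ |y|=3|z|\}$. On $S$ we have $f=\|g\|^2/3$ and
$\|g\|/3\le\|x\|\le\|g\|$. We will maintain
\begin{equation}\label{inv}
x_k\in S,\qquad\|g_k\|\le\Delta_k/2,
\end{equation}
which holds at $k=0$. Let $B_k,B_k'$, $k\ge0$, be independent Bernoulli$(p)$
variables. Call iteration $k$ \emph{attacked} if $B_k=1$ and
$\|g_k\|\le\Delta_k/(2\gamma)$, and \emph{clean} otherwise.

\smallskip\noindent$\bullet$ \textbf{Clean iterations.} Return exact values,
the exact gradient, and
$\bar\nabla^2f_k=\operatorname{diag}(-\eta\Delta_k,1,3,0)$. The Hessian error
is $\eta\Delta_k\le\kappa_h\Delta_k$, so all estimates are accurate. By
\eqref{inv}, condition \eqref{choice} reads $\|g_k\|^2\ge3\eta\Delta_k^3$.

If this holds, the Cauchy point is $-g_k/2$, which maps $(y,z)$ to
$(y/2,-z/2)$. The model is exact along this step. So the step is accepted, the
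gradient norm is halved, and \eqref{inv} is preserved.

Otherwise, the eigen step changes only $u$ and gives no reduction. It is
rejected, also after the zero correction. In this case
\begin{equation}\label{small}
\|g_{k+1}\|=\|g_k\|<\sqrt{3\Delta_k}\,\Delta_k
=\gamma\sqrt{3\Delta_k}\,\Delta_{k+1}\le\Delta_{k+1}/2 .
\end{equation}

\noindent$\bullet$ \textbf{Attacked iterations.} Choose $x'\in S$ with
$\|g(x')\|=\Delta_k/2$ and $x_k^Tx'\le0$. Then $s=x'-x_k$ satisfies
$\Delta_k/6\le\|s\|\le\Delta_k$. Return $\bg_k=-s$ and
$\bar\nabla^2f_k=\operatorname{diag}(-\eta\Delta_k,1,1,0)$. Since
$\Delta_k\le1/36$, condition \eqref{choice} holds. The Cauchy point is $s$,
with predicted reduction $\|s\|^2/2$.

If $B_k'=0$, return exact values, including at the re-estimation. Since
$f(x')>f_k$, the step is rejected, and
$\|g_{k+1}\|\le\Delta_k/(2\gamma)=\Delta_{k+1}/2$.

If $B_k'=1$, report $f_k$ at $x_k$ and $f_k-\|s\|^2/2$ at $x'$. The step is
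accepted, and $\|g_{k+1}\|=\Delta_k/2$. Call such an iteration a \emph{jump}.

\smallskip
Thus \eqref{inv} holds for all $k$. The iterates and all errors are bounded,
and Assumptions 4.1 and 4.2 of \citet{FNMK} hold. The derivative estimates are
accurate when $B_k=0$. The values are exact when $B_k'=0$, and $B_k'$ is
independent of the past and of the trial step. Hence their conditions
(13)--(15) hold.

\smallskip\noindent$\bullet$ \textbf{The radius does not vanish.} Put
$\pi=(1-p)p^2$, and choose an integer $N$ with $p+(1-\pi)^N<1/2$. Consider an
outcome with $\Delta_k\to0$. The cap $\Delta_{\max}$ is eventually inactive,
and the following two facts hold for all large indices.

First, the pattern $B_{j-1}=0$, $B_j=B_j'=1$ forces a jump at $j$. Indeed,
iteration $j-1$ is clean. If it is successful, then
$\|g_j\|\le\Delta_j/(4\gamma)$. If it is not, \eqref{small} gives
$\|g_j\|\le\gamma\sqrt{3\Delta_{j-1}}\,\Delta_j\le\Delta_j/(2\gamma)$. In both
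cases iteration $j$ is attacked.

Second, a clean iteration $k$ is successful if there was a jump among the
preceding $2N$ iterations. Indeed, let $j$ be the last such jump. Each later
iteration either halves the gradient norm or leaves it unchanged. Hence
$\|g_k\|\ge2^{-2N}\Delta_j\ge(2\gamma)^{-2N}\Delta_k$, and so
$\|g_k\|^2\ge3\eta\Delta_k^3$ for large $k$.

Consequently, a late iteration $k$ can be unsuccessful only if $B_k=1$, or if
the pattern is absent at all of $j=k-1,k-3,\dots,k-2N+1$. These $N$ patterns
involve disjoint sets of coins. By the ergodic theorem for the coin sequence,
the upper density of such indices $k$ is almost surely at most
$p+(1-\pi)^N<1/2$. Each success adds $1$ to $\log_\gamma\Delta_k$, and each
failure subtracts $1$. Hence $\log_\gamma\Delta_k\to+\infty$, a contradiction.
We conclude that $\limsup_k\Delta_k>0$ almost surely.

\smallskip\noindent$\bullet$ \textbf{The KKT residual does not vanish.} Fix a
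rational $\delta>0$ and suppose that $\Delta_k\ge\delta$. Either
$\|g_k\|>\delta/(2\gamma)$, or a jump occurs with conditional probability
$p^2$ and gives $\|g_{k+1}\|\ge\delta/2$. By the conditional Borel--Cantelli
lemma, $\limsup_k\|g_k\|\ge\delta/(2\gamma)$ almost surely on the event that
$\Delta_k\ge\delta$ infinitely often. The union of these events over $\delta$
has probability one, and $\|\nabla\mL_k\|=\|g_k\|$. \qed

\end{document}
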